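\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Om}{\Omega_{\rho,\gamma}}
\newcommand{\rhoup}{\overline{\rho}}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{A short proof of the exact region\\ of Spearman's rho and Gini's gamma}}
\author{Claude}
\date{Autonomous unpublished manuscript}

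\begin{document}
\maketitle

\begin{abstract}
Ansari, Rockel and Steinma\ss{}l recently found all pairs of values that Spearman's rho and Gini's gamma can take on a bivariate copula. Their proof rests on the primal and dual solution of the rho--footrule problem by Ansari and Rockel. We give a short, self-contained proof of their theorem, including the explicit boundary and the copulas that attain it. We wrap an interval around a circle and pair the points that cut the wrapped mass in half. The dual potential at a point is then the area of the set of arcs that cover the point and carry less than half of the mass, and its feasibility follows by dividing one rectangle into two parts. A single construction serves for all pieces of the boundary. It also recovers the largest value of rho for a prescribed footrule.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two rank correlations computed from the same distribution restrict each other, and their exact region records this restriction completely. Let $\CC$ be the set of bivariate copulas. For $(U,V)\sim C\in\CC$, Spearman's rho and Gini's gamma are
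\begin{equation}\label{eq:defs}
\rho(C)=12\,\E[UV]-3,\qquad \gamma(C)=2\,\E\bigl[|U+V-1|-|U-V|\bigr];
\end{equation}
see \cite[Section~5.1]{nelsen}. We study the region and its upper boundary,
\[
\Om\coloneqq\{(\rho(C),\gamma(C)):C\in\CC\},\qquad
\rhoup(g)\coloneqq\max\{\rho(C):C\in\CC,\ \gamma(C)=g\}.
\]
As usual, $M$ and $W$ are the copulas of $(U,U)$ and $(U,1-U)$.

Exact regions are known for Kendall's tau and rho \cite{spt}, and for gamma together with Blomqvist's beta, Spearman's footrule or Kendall's tau \cite{beta,footrule,tau}. For rho and the footrule, the lower boundary and partial results on the upper one appear in \cite{ks,tst}. Ansari and Rockel \cite{ar} found that upper boundary by optimal transport. Building on their work, Ansari, Rockel and Steinma\ss{}l \cite{ars} determined $\Om$.

The proof in \cite{ars}, the only earlier one we know of, takes from \cite{ar} an optimal coupling, the law of its distance, a dual potential and a bound on the derivative of that potential. It solves a remaining parameter range separately, checks a list of parameter inequalities in three cases, and then extends the potential. We replace the imported results and the case checks by two elementary lemmas; see Table~\ref{tab:comparison}.

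\begin{table}[t]
\centering\small
\caption{The steps in which the two proofs differ.}\label{tab:comparison}
\begin{tabular}{@{}p{0.2\linewidth}p{0.36\linewidth}p{0.36\linewidth}@{}}
\toprule
Step & Proof in \cite{ars} & Present proof\\
\midrule
Corner coupling & \cite[Section~4]{ar} for $\theta>1$; the half shift for $\theta\le1$. & One formula for all $\theta$ (Lemma~\ref{lem:coupling}).\\[1mm]
Its dual potential & \cite[Section~5]{ar} for $\theta>1$; a second potential for $\theta\le1$. & An area, bounded by dividing a rectangle (Lemma~\ref{lem:area}).\\[1mm]
Extension of the potential & A derivative bound and parameter inequalities in three cases. & The dual inequality itself, at one contact point (Lemma~\ref{lem:join}).\\
\bottomrule
\end{tabular}
\end{table}

The theorem to be proved is \cite[Theorem~1.1]{ars}. The functions $G$ and $P$ are written out in \eqref{eq:n}--\eqref{eq:GP}, and the copulas $C_\theta$ are described in Definition~\ref{def:C}.

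\begin{theorem}[Ansari, Rockel and Steinma\ss{}l]\label{thm:main}
The curve $(G,P)$ is continuous on $[0,\infty]$, and $G([0,\infty])=[-1,1]$. For every $\theta\in[0,\infty]$,
\begin{equation}\label{eq:max}
\gamma(C_\theta)=G(\theta),\qquad \rho(C_\theta)=P(\theta)=\max\{\rho(C):C\in\CC,\ \gamma(C)=G(\theta)\}.
\end{equation}
Thus $\rhoup\circ G=P$, and
\begin{equation}\label{eq:region}
\Om=\bigl\{(r,g):-1\le g\le1,\ -\rhoup(-g)\le r\le\rhoup(g)\bigr\}.
\end{equation}
This set is compact, convex and symmetric about the origin. The function $\rhoup$ is continuous, concave and strictly increasing, and $\rhoup(\pm1)=\pm1$.
\end{theorem}

After rescaling, the hard part of the problem is to maximize $\E[D(1-D)]$, where $D=|X-Y|$ and $X,Y$ are uniform on $[0,\theta]$. For $D\le1$, the quantity $D(1-D)$ is the product of the lengths of the two arcs into which $X$ and $Y$ cut the circle $\R/\mathbb Z$. We therefore wrap $[0,\theta]$ around this circle, which produces a density with at most two values. We pair points that cut the wrapped mass in half, and lift the pairs back to $[0,\theta]$ with one common random number. To prove optimality, we read $D(1-D)$ as the measure of the set of chords that separate $X$ from $Y$. Each such chord is charged to the point that lies on its lighter side.

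Several ingredients are due to others. The parametrization, the copulas $C_\theta$, the separation of signs from magnitudes, and the plan of joining a quadratic to a rho--footrule potential come from \cite{ars}. So do the use of concavity in the last case of Lemma~\ref{lem:join} and the outline of Section~\ref{sec:main-proof}. The optimal corner coupling and a periodic potential for it were first found in \cite{ar}. Shifts of quantiles are the known optimizers for convex costs on a circle \cite{dss}, and pairing points that are half the mass apart is the two-particle case of Seidl's map for repulsive costs \cite{seidl,cdd}. Writing a distance as a measure of separating cuts is classical \cite{dl}. Our contribution is the reduction to the circle, with the resulting descriptions of the coupling and the potential, and the extension argument without parameter estimates. No result of these works is assumed below, and no duality theorem is needed.

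Section~\ref{sec:boundary} states the formulas and a consequence for the footrule. Section~\ref{sec:construction} carries out the construction on the circle and defines the extremal copulas. Section~\ref{sec:proof} proves their optimality.

\section{The boundary curve and a consequence}\label{sec:boundary}

\subsection{Parameters of the corner blocks}

For $0<\theta<\infty$, let $s=1/\theta$, $N=\lfloor\theta\rfloor$ and
\begin{equation}\label{eq:n}
(n,n')=\begin{cases}(N,N+1),&\theta\le\frac{2N(N+1)}{2N+1},\\ (N+1,N),&\text{otherwise}.\end{cases}
\end{equation}
The second case applies whenever $N=0$, so $n\ge1$. Put
\[
\ell=\frac1{2n},\qquad \delta=s-2\ell,\qquad p=1-2N(N+1)|\delta|,
\]
and
\begin{equation}\label{eq:mqc}
m=\ell+\frac{(1-p)\delta}{2},\qquad
q=\ell^2+(1-p)\Bigl(\ell\delta+\frac{\delta^2}{3}\Bigr),\qquad
c=-\frac{\ell\,(\ell+(1+p)\delta)}{2}.
\end{equation}
We attach the index $\theta$ to these quantities only when $\theta$ varies.

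\begin{remark}\label{rem:same}
These are the parameters of \cite[(15)--(17)]{ars}. For $\theta\le1$ we have $\ell=\frac12$ and $p=1$, so $(m,q,c)=(\frac12,\frac14,\frac38-\frac s2)$. For $\theta>1$, substituting the definitions of $p$ and $\delta$ gives the expressions used there:
\[
m=\ell+N(N+1)\delta|\delta|,\qquad q=\ell(2m-\ell)+\tfrac23N(N+1)|\delta|^3,\qquad c=\tfrac12(\ell^2-s\ell-\ell p\delta).
\]
\end{remark}

\subsection{Coordinates of the boundary}

Lemma~\ref{lem:area} will show that $0\le-\theta^2c\le\frac14$. Hence we may define
\begin{equation}\label{eq:alpha}
\alpha=\frac{1+\sqrt{1+2\theta^2c}}{2}\in\bigl(\tfrac12,1\bigr],\qquad
t=\frac1{\theta+\alpha},\qquad a=\alpha t,\qquad z=\theta t=1-a.
\end{equation}
The boundary curve is
\begin{equation}\label{eq:GP}
G(\theta)=1-2a^2-z^2m,\qquad P(\theta)=1-2a^3-\tfrac32z^3q,
\end{equation}
completed by $G(0)=P(0)=-1$ and $G(\infty)=P(\infty)=1$.

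\subsection{A consequence for the footrule}

Spearman's footrule is $\phi(C)=1-3\,\E|U-V|$. On the way to Theorem~\ref{thm:main} we obtain, in parametric form, the upper boundary found in \cite[Theorem~1.1]{ar}. We do not reprove the uniqueness assertion of that theorem.

\begin{corollary}[Ansari and Rockel]\label{cor:footrule}
For $0<\theta<\infty$,
\[
\max\{\rho(C):C\in\CC,\ \phi(C)=1-3m_\theta\}=1-6q_\theta,
\]
and $1-3m_\theta$ takes every value in $[-\frac12,1)$.
\end{corollary}

The proof is in Section~\ref{sec:cor-proof}.

\section{Signs, the circle and the extremal copulas}\label{sec:construction}

\subsection{Signs and magnitudes}

For $(U,V)\sim C$, let $A=|2U-1|$, $B=|2V-1|$ and $S=\sgn((2U-1)(2V-1))$. Then $A$ and $B$ are uniform on $[0,1]$, and $S=\pm1$ almost surely. Since $|x+y|-|x-y|=2\sgn(xy)\min(|x|,|y|)$, the definitions \eqref{eq:defs} become
\begin{equation}\label{eq:signed}
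\rho(C)=3\,\E[SAB],\qquad\gamma(C)=2\,\E[S\min(A,B)].
\end{equation}
Now use $2AB=A^2+B^2-(A-B)^2$ and $2\min(A,B)=A+B-|A-B|$ to get
\begin{equation}\label{eq:deficit}
\begin{aligned}
\rho(C)&=1-\tfrac32\,\E(A-B)^2-6\,\E\bigl[AB\,\mathbf 1_{\{S=-1\}}\bigr],\\
\gamma(C)&=1-\E|A-B|-4\,\E\bigl[\min(A,B)\,\mathbf 1_{\{S=-1\}}\bigr].
\end{aligned}
\end{equation}

\subsection{A coupling from the circle}

Fix $0<\theta<\infty$ and let $r=\theta-N$. Let $w$ be the $1$-periodic function that equals $N+1$ on $[0,r)$ and $N$ on $[r,1)$. For $x\in[0,1)$, the integers $k$ with $x+k\in[0,\theta)$ are $0,\dots,w(x)-1$. Thus $w$ is the density obtained by wrapping $[0,\theta)$ around the circle. Set
\[
F(x)=\int_0^xw(u)\de u,\qquad\text{so that}\qquad F(x+1)=F(x)+\theta\quad(x\in\R).
\]
The \emph{mass} of an interval with endpoints $u\le v$ is $F(v)-F(u)$. We call $x,y\in\R$ \emph{opposite} if $|F(x)-F(y)|=\theta/2$. Opposite points are less than $1$ apart.

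The arcs $[0,r)$ and $[r,1)$ have masses $(N+1)r$ and $N(1-r)$. The condition in \eqref{eq:n} says exactly that the first mass is at most the second. So the arc on which $w=n$ has mass at least $\theta/2$, and we call it the \emph{major} arc. The other, possibly empty, is the \emph{minor} arc. Its length $e$ and its mass $n'e$ are
\begin{equation}\label{eq:minor}
e=|\theta-n|=n\theta|\delta|,\qquad n'e=(1-p)\,\theta/2.
\end{equation}
In particular, $0\le p\le1$. A subinterval of the major arc with mass $\theta/2$ has length
\[
b\coloneqq\frac{\theta}{2n}=\theta\ell,\qquad\text{and}\qquad 1-b=\theta(\ell+\delta).
\]

\begin{lemma}[The coupling]\label{lem:coupling}
There are random variables $X,Y$, each uniform on $[0,\theta]$, that are almost surely opposite and for which $(U_0,V_0)=(X/\theta,Y/\theta)$ satisfies
\begin{equation}\label{eq:moments}
\E|U_0-V_0|=m,\qquad\E(U_0-V_0)^2=q.
\end{equation}
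\end{lemma}

\begin{proof}
Let $Q$ be the quantile function of the probability density $w/\theta$ on $[0,1)$. With $\omega$ and $Z$ independent and uniform on $(0,1)$, define
\[
\xi=Q(\omega),\qquad\eta=Q(\omega+\tfrac12\bmod1),\qquad
X=\xi+\lfloor Zw(\xi)\rfloor,\qquad Y=\eta+\lfloor Zw(\eta)\rfloor.
\]
The variable $\xi$ has density $w/\theta$. Given $\xi$, the variable $X$ is uniform on the $w(\xi)$ points of $[0,\theta)$ with fractional part $\xi$. Hence $X$ has density $1/\theta$ on $[0,\theta)$, and so does $Y$.

Shifting $\omega$ by $\frac12$ modulo $1$ exchanges $X$ and $Y$, so we may condition on $\omega<\frac12$. Then $\xi<\eta$ and $F(\eta)-F(\xi)=\theta/2$. Since $w(\xi)-w(\eta)\in\{0,1\}$, also
\[
J\coloneqq\lfloor Zw(\xi)\rfloor-\lfloor Zw(\eta)\rfloor\in\{0,1\}.
\]
Therefore $F(Y)-F(X)=\theta/2-J\theta=\pm\theta/2$, and $X,Y$ are opposite. Their distance is $\eta-\xi$ if $J=0$, and $1-(\eta-\xi)$ if $J=1$.

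If $\xi$ and $\eta$ both lie in the major arc, then $J=0$ and $|X-Y|=b$. The minor arc has mass at most $\theta/2$, so almost surely it does not contain both. By \eqref{eq:minor}, it contains one of them with probability $1-p$. On that event, $\xi<r\le\eta$ and
\[
(N+1)(r-\xi)+N(\eta-r)=\theta/2.
\]
The point in the minor arc is uniform on that arc, and $\eta-\xi$ is an affine function of it. This function equals $b$ at the endpoint $r$. At the other endpoint ($\xi=0$ or $\eta=1$), the complementary arc has mass $\theta/2$ and lies in the major arc, so the function equals $1-b$. Thus $\eta-\xi$ is uniform between $b$ and $1-b$. On the same event, $\E[J\mid\xi,\eta]=\frac N2-\frac{N-1}2=\frac12$, so $J$ is independent of $\eta-\xi$. The uniform law just found is invariant under $d\mapsto1-d$, so it is also the conditional law of $|X-Y|$.

In summary, $|U_0-V_0|$ equals $\ell$ with probability $p$ and is otherwise uniform between $\ell$ and $\ell+\delta$. The first two moments of this law are $m$ and $q$.
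\end{proof}

\subsection{A potential defined by area}

Call an open interval $(u,v)\subset\R$ \emph{light} if its mass is less than $\theta/2$. Light intervals are shorter than $1$. We identify intervals with points of the plane and define
\[
K(x)\coloneqq\operatorname{area}\bigl\{(u,v)\in\R^2:u<x<v,\ F(v)-F(u)<\theta/2\bigr\},\qquad
\psi(x)\coloneqq\frac{x(1-x)}2.
\]
So $K(x)$ measures the light intervals that contain $x$. It is a bounded, nonnegative Borel function.

\begin{lemma}[The potential]\label{lem:area}
For all $x,y\in\R$,
\begin{equation}\label{eq:K}
K(x)+K(y)\ge2\psi(|x-y|),\qquad\text{with equality if $x$ and $y$ are opposite.}
\end{equation}
Moreover, $K(0)=-\theta^2c\in[0,\frac14]$.
\end{lemma}

\begin{proof}
If $|x-y|\ge1$, the right-hand side is not positive and the points are not opposite. So let $x\le y<x+1$, and consider the rectangle
\[
R=\{(u,v):x<u<y<v<x+1\},
\]
whose area is $2\psi(y-x)$. Each point of $R$ gives an interval $(v-1,u)$ containing $x$ and an interval $(u,v)$ containing $y$. Their masses add up to $\theta$, so exactly one of them is light unless $F(v)-F(u)=\theta/2$.

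This exception is a null set by Fubini's theorem. Indeed, $F$ takes each value outside $\theta\mathbb Z$ only once, and $F(u)$ and $F(v)$ cannot both lie in $\theta\mathbb Z$, so one of $u,v$ determines the other. The map $(u,v)\mapsto(v-1,u)$ preserves area. Hence $R$ divides, up to a null set, into a part of area at most $K(x)$ and a part of area at most $K(y)$. This proves the inequality.

If $x$ and $y$ are opposite, then $(y-1,x)$, $(x,y)$ and $(y,x+1)$ all have mass $\theta/2$, so no light interval covers any of them. Every light interval containing $x$ or $y$ then comes from a point of $R$ as above. The two parts therefore have areas exactly $K(x)$ and $K(y)$, which gives equality.

To compute $K(0)$, note that $0$ has a copy of the major arc on one side and a copy of the minor arc on the other. Suppose that an interval containing $0$ extends a distance $d$ to the minor side and collects mass $\mu(d)$ there. It is light exactly when it extends less than $(\theta/2-\mu(d))/n$ to the major side. This bound equals $b$ at $d=0$. By \eqref{eq:minor}, it falls linearly to $pb$ at $d=e$. It then falls with slope $-1$ to zero, across the next copy of the major arc. The area under it is that of a trapezoid and a triangle:
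\[
K(0)=\tfrac12(1+p)be+\tfrac12p^2b^2.
\]
Since $\delta=(n-n')|\delta|$, equation \eqref{eq:minor} gives $e=\theta\delta+(1-p)b$. Hence
\[
K(0)=\tfrac12b\bigl(b+(1+p)\theta\delta\bigr)=-\theta^2c.
\]
Finally, $F$ is continuous, so some $y_0\in(0,1)$ is opposite to $0$. The equality in \eqref{eq:K} gives $0\le K(0)\le2\psi(y_0)\le\frac14$.
\end{proof}

\subsection{The copulas on the boundary}

\begin{definition}[{cf.\ \cite[Definition~3.8]{ars}}]\label{def:C}
Let $C_0=W$ and $C_\infty=M$. For $0<\theta<\infty$, take any pair $(U_0,V_0)$ of uniform variables on $[0,1]$ that satisfies \eqref{eq:moments}. Draw $(A,B,S)$ from a mixture of two components:
\begin{itemize}
\item the \emph{centre}, of weight $a$, where $A=B$ is uniform on $[0,a]$ and $S=-1$;
\item the \emph{corners}, of weight $z$, where $(A,B)=(a+zU_0,\,a+zV_0)$ and $S=1$.
\end{itemize}
With an independent symmetric sign $\varepsilon$, let $C_\theta$ be the distribution function of
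\[
(U,V)=\bigl(\tfrac12(1+\varepsilon A),\ \tfrac12(1+\varepsilon SB)\bigr).
\]
\end{definition}

Lemma~\ref{lem:coupling} provides an admissible pair $(U_0,V_0)$. The coupling used in \cite{ars} is specified there to have the moments \eqref{eq:moments}, so the definition includes the copulas of that paper. Theorem~\ref{thm:main} holds for every admissible choice.

\begin{proposition}\label{prop:values}
For every $\theta\in[0,\infty]$, the function $C_\theta$ is a copula with $\gamma(C_\theta)=G(\theta)$ and $\rho(C_\theta)=P(\theta)$.
\end{proposition}

\begin{proof}
For $W$ and $M$ this follows from \eqref{eq:signed}. Let $0<\theta<\infty$. Both $A$ and $B$ are uniform on $[0,1]$, and each of $\varepsilon$ and $\varepsilon S$ is a symmetric sign independent of $(A,B)$. So $U$ and $V$ are uniform, with magnitudes $A,B$ and sign $S$. The four expectations in \eqref{eq:deficit} are, in order, $z^3q$, $a^3/3$, $z^2m$ and $a^2/2$. This gives \eqref{eq:GP}.
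\end{proof}

\section{The joined potential and optimality}\label{sec:proof}

\subsection{Joining the two potentials}

Keep $0<\theta<\infty$ fixed. For $x,y\ge0$, let
\begin{equation}\label{eq:kappa}
\kappa(x,y)\coloneqq\min(x,y)\,\bigl(\max(x,y)-1\bigr)=\psi(|x-y|)-\psi(x)-\psi(y),
\end{equation}
where the second form follows by expanding. Define
\[
f_+(x)=\tfrac12K(x-\alpha)-\psi(x),\qquad
f(x)=\begin{cases}\psi(x),&0\le x\le\alpha,\\ f_+(x),&x\ge\alpha.\end{cases}
\]
By \eqref{eq:alpha} and Lemma~\ref{lem:area}, $K(0)=2\alpha(1-\alpha)=4\psi(\alpha)$, so the two branches agree at $\alpha$. By \eqref{eq:K} and \eqref{eq:kappa},
\begin{equation}\label{eq:fplus}
f_+(x)+f_+(y)\ge\kappa(x,y),\qquad\text{with equality if $x-\alpha$ and $y-\alpha$ are opposite.}
\end{equation}

\begin{lemma}[Feasibility]\label{lem:join}
For all $x,y\ge0$, we have $f(x)+f(y)\ge|\kappa(x,y)|$.
\end{lemma}

\begin{proof}
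Choose $y_*>\alpha$ with $y_*-\alpha$ opposite to $0$. Since $K\ge0$ and $\psi$ decreases on $[\frac12,\infty)$, the equality in \eqref{eq:fplus} gives
\[
\alpha(y_*-1)=f_+(\alpha)+f_+(y_*)\ge\psi(\alpha)-\psi(y_*)\ge0.
\]
So $y_*\ge1$. For $x\ge\alpha$ we have $\min(x,y_*)\ge\alpha$ and $\max(x,y_*)-1\ge y_*-1\ge0$, whence
\[
f_+(x)+f_+(y_*)\ge\kappa(x,y_*)\ge\alpha(y_*-1)=f_+(\alpha)+f_+(y_*).
\]
Thus $f_+(x)\ge\psi(\alpha)\ge\max(\psi(x),0)$ for $x\ge\alpha$. It follows that $f\ge\psi$ and $f\ge0$ on $[0,\infty)$.

Now let $0\le x\le y$. If $y\le1$, then \eqref{eq:kappa} gives
\[
|\kappa(x,y)|=\psi(x)+\psi(y)-\psi(y-x)\le\psi(x)+\psi(y)\le f(x)+f(y).
\]
If $y>1$ and $x\ge\alpha$, the claim is \eqref{eq:fplus}. If $y>1$ and $x<\alpha$, then $\psi(x)\ge\frac x\alpha\psi(\alpha)$ and $f(y)\ge0$, so
\[
f(x)+f(y)\ge\frac x\alpha\bigl(f_+(\alpha)+f_+(y)\bigr)\ge x(y-1).\qedhere
\]
\end{proof}

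\begin{proposition}[Supporting lines]\label{prop:support}
For $0<\theta<\infty$ and every $C\in\CC$,
\begin{equation}\label{eq:support}
\rho(C)-\tfrac32t_\theta\,\gamma(C)\le P(\theta)-\tfrac32t_\theta\,G(\theta).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:signed} and Lemma~\ref{lem:join},
\[
\rho(C)-\tfrac32t\,\gamma(C)=3t^2\,\E\bigl[S\,\kappa(A/t,B/t)\bigr]
\le3t^2\,\E\bigl[f(A/t)+f(B/t)\bigr]=6t^2\int_0^1f(u/t)\de u.
\]
The bound does not depend on $C$. We check that it is attained by the copula $C_\theta$ built from the pair $(X,Y)$ of Lemma~\ref{lem:coupling}. On the centre, $A/t=B/t=x\le\alpha$ and $S=-1$, and $-\kappa(x,x)=2\psi(x)=2f(x)$. On the corners, $(A/t,B/t)=(\alpha+X,\alpha+Y)$ and $S=1$, and equality holds by \eqref{eq:fplus}. By Proposition~\ref{prop:values}, the bound therefore equals $P(\theta)-\frac32tG(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}

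\begin{proof}
\emph{Maximality.}
For $0<\theta<\infty$, Propositions~\ref{prop:values} and~\ref{prop:support} give \eqref{eq:max}. By \eqref{eq:deficit}, $\gamma(C)\le1$, and equality forces $A=B$ and $S=1$ almost surely, that is, $C=M$. Replacing $V$ by $1-V$ changes the sign of $S$, and hence of both coefficients. So $\gamma(C)\ge-1$, with equality only for $W$. This gives \eqref{eq:max} for $\theta\in\{0,\infty\}$.

\emph{The curve.}
The quantities $m,q,c$ are continuous wherever $N$ and $n$ stay constant. At a positive integer $\theta$, both one-sided limits have $n=\theta$, $\delta=0$ and $p=1$. At $\theta=2N(N+1)/(2N+1)$ with $N\ge1$, both choices of $n$ give $p=0$ and $\{\ell,\ell+\delta\}=\{\frac1{2N},\frac1{2N+2}\}$. For $p=0$, the formulas \eqref{eq:mqc} are symmetric in $\ell$ and $\ell+\delta$. Thus $m,q,c$, and with them $G$ and $P$, are continuous on $(0,\infty)$.

As $\theta\to0$, Remark~\ref{rem:same} shows that $m,q$ are constant and $\theta^2c\to0$. Then $a\to1$ and $z\to0$, so $(G,P)\to(-1,-1)$. As $\theta\to\infty$, we have $a\to0$ because $\alpha\le1$, and $0\le q\le m\le1/\theta$ because $|X-Y|<1$. So $(G,P)\to(1,1)$. The curve is therefore continuous on $[0,\infty]$, and $G$ maps onto $[-1,1]$ by the intermediate value theorem.

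\emph{The shape of the region.}
By the previous steps, $\rhoup$ is defined on $[-1,1]$, and its graph is the compact set $\{(G(\theta),P(\theta)):0\le\theta\le\infty\}$. Hence $\rhoup$ is continuous, and $\rhoup(\pm1)=\pm1$. The set $\Om$ is convex because $\rho$ and $\gamma$ are affine on the convex set $\CC$. It is symmetric about the origin by the reflection above. These facts give \eqref{eq:region} and the concavity of $\rhoup$, and compactness follows from \eqref{eq:region} and continuity.

Finally, let $-1\le g_1<g_2<1$, and write $g_2=G(\theta)$ with $0<\theta<\infty$. Applying \eqref{eq:support} to a maximizer at $g_1$ gives
\[
\rhoup(g_2)-\rhoup(g_1)\ge\tfrac32t_\theta(g_2-g_1)>0.
\]
So $\rhoup$ is strictly increasing on $[-1,1)$, and by continuity on $[-1,1]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:footrule}}\label{sec:cor-proof}

\begin{proof}
For $(U,V)\sim C$, apply \eqref{eq:K} at $\theta U$ and $\theta V$ and take expectations:
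\[
\theta\,\E|U-V|-\theta^2\,\E(U-V)^2\le2\int_0^1K(\theta u)\de u.
\]
Equality holds for the pair $(U_0,V_0)$ of Lemma~\ref{lem:coupling}. Hence $q_\theta$ is the least value of $\E(U-V)^2$ subject to $\E|U-V|=m_\theta$. Since $\rho(C)=1-6\,\E(U-V)^2$, the formula follows. As shown in Section~\ref{sec:main-proof}, $m_\theta$ is continuous and tends to $0$ as $\theta\to\infty$. Since $m_1=\frac12$, it takes every value in $(0,\frac12]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ar}
J.~Ansari and M.~Rockel.
The exact Spearman rho--footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation.
Preprint, arXiv:2608.20176, 2026.

\bibitem{ars}
J.~Ansari, M.~Rockel and S.~Steinma\ss{}l.
The exact region determined by Spearman's rho and Gini's gamma.
Preprint, arXiv:2609.19890, 2026.

\bibitem{cdd}
M.~Colombo, L.~De~Pascale and S.~Di~Marino.
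Multimarginal optimal transport maps for one-dimensional repulsive costs.
\emph{Canad. J. Math.}, 67:350--368, 2015.

\bibitem{dss}
J.~Delon, J.~Salomon and A.~Sobolevski.
Fast transport optimization for Monge costs on the circle.
\emph{SIAM J. Appl. Math.}, 70:2239--2258, 2010.

\bibitem{dl}
M.~M. Deza and M.~Laurent.
\emph{Geometry of Cuts and Metrics}.
Springer, Berlin, 1997.

\bibitem{beta}
D.~Kokol~Bukov\v{s}ek, T.~Ko\v{s}ir, B.~Moj\v{s}kerc and M.~Omladi\v{c}.
Spearman's footrule and Gini's gamma: local bounds for bivariate copulas and the exact region with respect to Blomqvist's beta.
\emph{J. Comput. Appl. Math.}, 390:113385, 2021.

\bibitem{footrule}
D.~Kokol~Bukov\v{s}ek and B.~Moj\v{s}kerc.
On the exact region determined by Spearman's footrule and Gini's gamma.
\emph{J. Comput. Appl. Math.}, 410:114212, 2022.

\bibitem{ks}
D.~Kokol~Bukov\v{s}ek and N.~Stopar.
On the exact region determined by Spearman's rho and Spearman's footrule.
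arXiv:2212.02443, 2022.

\bibitem{tau}
D.~Kokol~Bukov\v{s}ek and N.~Stopar.
On the exact regions determined by Kendall's tau and other concordance measures.
\emph{Mediterr. J. Math.}, 20:147, 2023.

\bibitem{nelsen}
R.~B. Nelsen.
\emph{An Introduction to Copulas}.
Springer, New York, second edition, 2006.

\bibitem{spt}
M.~Schreyer, R.~Paulin and W.~Trutschnig.
On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$.
\emph{J. R. Stat. Soc. Ser. B}, 79:613--633, 2017.

\bibitem{seidl}
M.~Seidl.
Strong-interaction limit of density-functional theory.
\emph{Phys. Rev. A}, 60:4387--4395, 1999.

\bibitem{tst}
M.~Tschimpke, M.~Schreyer and W.~Trutschnig.
Revisiting the region determined by Spearman's $\rho$ and Spearman's footrule $\phi$.
arXiv:2404.00398, 2024.

\end{thebibliography}
\end{document}
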